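# AN EXACT LIMIT TO INERTIAL ACCELERATION OF POPOV'S SUBGRADIENT EXTRAGRADIENT ALGORITHM UNDER STRONG PSEUDOMONOTONICITY AT THE SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence proof of Wairojjana et al. for the inertial Popov subgradient extragradient algorithm uses pseudomonotonicity only at the solution $p^*$. We determine how fast any method can be under the strong form of this hypothesis. Consider variational inequalities, in unrestricted dimension, with an $L$-Lipschitz operator such that $\langle F(y),y-p^*\rangle\ge\gamma\|y-p^*\|^2$ on the feasible set, where $0<\gamma\le L$. The best worst-case relative error after $N$ evaluations of $F$ lies between $q^N$ and $q^{N-1}$, where $q\in(0,1)$ solves $1/q-q=\gamma/L$. The lower bound holds even for randomized methods. The upper bound is achieved by a Popov subgradient extragradient method that knows $L$ and $\gamma$ and has no inertia. For equilibrium problems with Lipschitz-type constants $c_1,c_2$, the same factor $q$, with $L=2\sqrt{c_1c_2}$, is optimal when $c_1\le q^2c_2$. If $F$ is also pseudomonotone on the whole feasible set and $\gamma/L$ is small, a method with finitely many inertial terms has a factor strictly smaller than $q$.

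**AMS Subject Classification:** 65K15, 47H05, 90C33, 90C60

**Key Words:** equilibrium problems; variational inequality problems; inertial methods; lower complexity bounds; Lipschitz-type conditions

## 1. Introduction

The equilibrium problem of Blum and Oettli [1] covers variational inequalities, saddle point problems and Nash games. Among the methods for solving it, those derived from Popov's scheme [2] need only one new evaluation per iteration. Malitsky and Semenov [3] replaced one of Popov's two projections by a projection onto a half-space, and Liu and Kong [4] extended that method to bifunctions.

In 2020, Wairojjana, Rehman, Pakkaranang and Khanpanuk [5] added inertia, relaxation and an adaptive step size. For a bifunction $f$ and a feasible set $\mathbb K$, their iteration is

$$
\begin{cases}
w_n=x_n+\vartheta_n(x_n-x_{n-1}),\\
y_n=\arg\min_{y\in\mathbb K}\{\lambda_nf(y_{n-1},y)+\frac12\|w_n-y\|^2\},\\
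z_n=\arg\min_{y\in E_n}\{\lambda_nf(y_n,y)+\frac12\|w_n-y\|^2\},\\
x_{n+1}=(1-\beta_n)w_n+\beta_nz_n,
\end{cases}\tag{1}
$$

where $E_n=\{z:\langle w_n-\lambda_n\upsilon_{n-1}-y_n,z-y_n\rangle\le0\}$ and $\upsilon_{n-1}\in\partial_2f(y_{n-1},y_n)$. They prove weak convergence for $\vartheta_n\le\vartheta<\sqrt5-2$ and report that inertia makes the method faster. Pseudomonotonicity enters their proof only through the inequality $f(y_n,p^*)\le0$, where $p^*$ is a solution. We ask how much a better choice of inertia, relaxation and step sizes could gain under a hypothesis of this kind. To compare speeds we use its strong form,

$$
f(y,p^*)\le-\gamma\|y-p^*\|^2,\quad\forall\,y\in\mathbb K.\tag{2}
$$

For variational inequalities with an $L$-Lipschitz operator, the closest earlier result that we know is due to Kotsalis, Lan and Li [6]. Under (2), they obtain the linear convergence factor $\sqrt{L/(L+\gamma)}$ per evaluation, which is $1-\gamma/(2L)$ to first order. The anchored method of Yoon and Ryu [7] has the same first-order factor for strongly monotone equations. The lower bounds in [8, 9] show that the order $1-\Theta(\gamma/L)$ is optimal, but they do not match the constant. Sharp parameter ranges for particular one-evaluation methods are studied in [10, 11]. Exact complexities are known for other classes, such as smooth strongly convex minimization [12] and fixed point problems [13].

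The purpose of this paper is to find the exact factor under (2), and to decide whether full pseudomonotonicity allows a better one. Put

$$
q=\sqrt{1+\frac{\gamma^2}{4L^2}}-\frac{\gamma}{2L},\qquad\text{so that}\qquad \frac1q-q=\frac\gamma L.\tag{3}
$$

For $0<\gamma\le L$ we prove the following.

(i) In unrestricted dimension, no method can guarantee a relative error below $q^N$ after $N$ evaluations. This covers (1) with every choice of parameters.

(ii) For variational inequalities, a version of (1) without inertia guarantees $q^{N-1}$, so it is optimal to within one evaluation. For bifunctions with $L=2\sqrt{c_1c_2}$ and $c_1\le q^2c_2$, a relaxed proximal method guarantees $\sqrt2\,q^N$.

(iii) There is an absolute constant $\sigma>1$ such that, for pseudomonotone variational inequalities satisfying (2) with small $\gamma/L$, a multi-step inertial method has the factor $\sqrt{1-\sigma\gamma/L}<q$. For monotone operators, any $\sigma\in(1,\sqrt{19/15})$ is possible.

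Statement (iii) explains why lower bounds built from monotone problems cannot give the exact factor under (2). Unlike the method of [5], our methods need the constants of the problem.

Section 2 collects definitions and known lemmas. Section 3 proves the upper and lower bounds for equilibrium problems. Section 4 treats variational inequalities. Section 5 gives a single affine example that limits (1) for all parameters, and compares the factors.

## 2. Background

Let $\mathbb K$ be a nonempty closed convex subset of a real Hilbert space $\mathbb E$, and let $f:\mathbb K\times\mathbb K\to\mathbb R$. The *equilibrium problem* is:

$$
\text{Find }p^*\in\mathbb K\text{ such that }f(p^*,y)\ge0,\ \forall\,y\in\mathbb K.\tag{EP}
$$

With $x,y,z$ ranging over $\mathbb K$, the bifunction $f$ is called

(a) *monotone* if $f(x,y)+f(y,x)\le0$;

(b) *pseudomonotone* if $f(x,y)\ge0\Longrightarrow f(y,x)\le0$;

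(c) *$\gamma$-strongly pseudomonotone* if $f(x,y)\ge0\Longrightarrow f(y,x)\le-\gamma\|x-y\|^2$;

(d) *of Lipschitz type* with constants $c_1,c_2>0$ if
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$

An operator $F:\mathbb K\to\mathbb E$ is said to have one of these properties if $f(x,y)=\langle F(x),y-x\rangle$ has it. In that case (EP) is a variational inequality, and
$$f(x,z)-f(x,y)-f(y,z)=\langle F(x)-F(y),z-y\rangle .$$
Hence an $L$-Lipschitz operator satisfies (d) whenever $2\sqrt{c_1c_2}=L$. The metric projection onto $\mathbb K$ is denoted by $P_{\mathbb K}$.

**Lemma 2.1.** ([14]) *Let $\varphi:\mathbb K\to\mathbb R$ be convex and lower semicontinuous, $\lambda>0$ and $w\in\mathbb E$. Then $\lambda\varphi+\frac12\|w-\cdot\|^2$ has a unique minimizer $y$ on $\mathbb K$, and*
$$\varphi(z)\ge\varphi(y)+\lambda^{-1}\langle w-y,z-y\rangle,\quad\forall\,z\in\mathbb K.$$

**Lemma 2.2.** ([14]) *For vectors $v,v_1,\dots,v_k\in\mathbb E$ and weights $\pi_i\ge0$ with sum $1$,*
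$$\Big\|v-\sum_i\pi_iv_i\Big\|^2=\sum_i\pi_i\|v-v_i\|^2-\sum_{i<j}\pi_i\pi_j\|v_i-v_j\|^2.$$

**Lemma 2.3.** (Carathéodory–Toeplitz, see [15]) *If $(\Gamma_{ij})$ is a real symmetric positive semidefinite Toeplitz matrix, there is a finite nonnegative measure $\omega$ on $[0,\pi]$ with $\Gamma_{ij}=\int\cos((i-j)t)\,d\omega(t)$.*

**Definition 2.1.** A *call* at $x\in\mathbb K$ returns the whole function $f(x,\cdot)$. For a variational inequality it returns $F(x)$. An *$N$-call method* knows $\mathbb K$, a starting point $y_0\in\mathbb K$ and the constants of the problem. It makes $N$ calls, each chosen from the earlier answers, and outputs a point of $\mathbb E$. All other computation is free. A *randomized* method is a random choice of such a method.

For example, scheme (1) computes $x_N$ and $y_N$ from calls at $y_0,\dots,y_{N-1}$. The step size rule of [5] needs no further calls.

**Assumption 2.1.** The bifunction $f$ has the following properties:

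(a1) $f(x,x)=0$, and $f(x,\cdot)$ is convex and lower semicontinuous, for every $x\in\mathbb K$;

(a2) $f$ is of Lipschitz type with constants $c_1,c_2>0$;

(a3) (EP) has a solution $p^*$ that satisfies (2) with $\gamma>0$.

Under (a3) the solution is unique. Every solvable $\gamma$-strongly pseudomonotone problem satisfies (a3). Throughout, $L=2\sqrt{c_1c_2}$ and $q$ is given by (3).

## 3. Main Results

We first give a method and estimate its rate, and then prove the lower bound. The method keeps the relaxation of (1), omits the half-space step, and allows $m\ge0$ inertial terms. For $m=0$ it has the form of Malitsky's golden ratio algorithm [16], with different parameters. See [17, 11] for other averaging parameters and [18] for bifunctions.

**Algorithm 1**

INITIALIZATION: Choose $b_0>\gamma$ and $b_1,\dots,b_m\in\mathbb R$. Put $b_{m+1}=0$ and $r=1-\gamma/b_0$, and assume $2rb_0>b_1$. Set
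$$\lambda_0=\frac1{2rb_0-b_1},\qquad\beta_0=1-r,\qquad\vartheta_j=\lambda_0(b_{j+1}-rb_j)\quad(1\le j\le m).$$
For $n\ge1$ set $\lambda_n=(1+r)\lambda_0$ and $\beta_n=1/(1+r)$. Let $w_0=y_0\in\mathbb K$, and let $y_n=y_0$ for $n<0$.

ITERATIVE STEPS: For $n\ge0$ do the following.

STEP 1: Compute
$$y_{n+1}=\arg\min\{\lambda_nf(y_n,y)+\tfrac12\|w_n-y\|^2:y\in\mathbb K\}.$$

STEP 2: Compute
$$w_{n+1}=(1-\beta_n)w_n+\beta_ny_{n+1}+\sum_{j=1}^m\vartheta_j(y_{n+2-j}-y_{n+1-j}).$$

Put $g_n=(w_n-y_{n+1})/\lambda_n$. By Lemma 2.1,

$$
f(y_n,z)\ge f(y_n,y_{n+1})+\langle g_n,z-y_{n+1}\rangle,\quad\forall\,z\in\mathbb K.\tag{4}
$$

Fix $N\ge1$. We work with the sequence that follows the iterates up to time $N$ and then jumps to the solution:

$$
u_n=y_n\ \ (n\le N),\qquad u_n=p^*\ \ (n>N),\qquad d_n=u_n-u_{n-1}.\tag{5}
$$

Its last increment has norm $\|d_{N+1}\|=\|y_N-p^*\|$. Define
$$B_n=\sum_{j=0}^mb_j\langle d_{n+1},d_{n+1-j}\rangle,\qquad D_n=\langle g_{n-1},d_{n+1}\rangle-f(u_n,u_{n+1}).$$

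**Lemma 3.1.** *Under* (a1) *and* (a3), *Algorithm 1 satisfies*
$$\sum_{n=0}^Nr^{-n}B_n-\sum_{n=1}^Nr^{-n}D_n\le b_0\|y_0-p^*\|^2.$$

*Proof.* Translate so that $p^*=0$. For $1\le n\le N$ put
$$h_n=g_{n-1}-\sum_{j=1}^mb_jd_{n+1-j},\qquad V_n=rb_0\|u_n\|^2+\langle h_n,u_n\rangle,$$
and put $V_{N+1}=0$.

Let $1\le n<N$. Since $(1-\beta_{n-1})\lambda_{n-1}=r\lambda_0$, Step 2 gives
$$w_n=y_n+r\lambda_0g_{n-1}+\sum_{j=1}^m\vartheta_jd_{n+1-j}.$$
Also $w_n=y_{n+1}+(1+r)\lambda_0g_n$. Equating the two and dividing by $\lambda_0$, we get
$$(2rb_0-b_1)d_{n+1}+(1+r)g_n=rg_{n-1}+\sum_{j=1}^m(b_{j+1}-rb_j)d_{n+1-j}.$$
This is the same as

$$
h_{n+1}=r(h_n-g_n-2b_0d_{n+1}),\quad1\le n<N.\tag{6}
$$

For $1\le n\le N$ we have
$$-\gamma\|u_n\|^2\ge f(u_n,0)\ge f(u_n,u_{n+1})-\langle g_n,u_{n+1}\rangle.$$
The first inequality is (2). The second is (4) for $n<N$, and is an equality for $n=N$ because $u_{N+1}=0$. Therefore
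$$B_n-D_n\le b_0\|d_{n+1}\|^2-\gamma\|u_n\|^2+\langle g_n,u_{n+1}\rangle-\langle h_n,d_{n+1}\rangle.$$
Substitute $\|d_{n+1}\|^2=\|u_n\|^2-\|u_{n+1}\|^2+2\langle d_{n+1},u_{n+1}\rangle$ and $b_0-\gamma=rb_0$. This gives
$$B_n-D_n\le V_n-b_0\|u_{n+1}\|^2-\langle h_n-g_n-2b_0d_{n+1},u_{n+1}\rangle=V_n-\frac{V_{n+1}}r.$$
The equality follows from (6) for $n<N$ and from $u_{N+1}=0$ for $n=N$. Hence $\sum_{n=1}^Nr^{-n}(B_n-D_n)\le V_1/r$.

Finally, $g_0=-d_1/\lambda_0$ gives $h_1=-2rb_0d_1$. Thus
$$B_0+\frac{V_1}r=b_0\big(\|d_1\|^2+\|u_1\|^2-2\langle d_1,u_1\rangle\big)=b_0\|u_0\|^2.\qquad\square$$

For $0<s<1$ define
$$b(s)=\min_{0<t\le1}\Big(\frac{c_1}{ts}+tc_2\Big).$$
The function $(1-s)b(s)$ decreases continuously and strictly from $+\infty$ to $0$. So $(1-r)b(r)=\gamma$ has exactly one root $r\in(0,1)$.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $r$ be this root. Then Algorithm 1 with $m=0$ and $b_0=b(r)$ satisfies*
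$$\|y_N-p^*\|^2\le2r^N\|y_0-p^*\|^2,\quad\forall\,N\ge1.$$
*If $c_1\le q^2c_2$, then $r=q^2$.*

*Proof.* The minimum defining $b(r)$ is attained at $t=\min\{1,\sqrt{c_1/(rc_2)}\}$, and $tc_2\le c_1/(tr)$. Hence $c_1/(tr)\ge b_0/2$.

Let $1\le n\le N$ and $z=u_n+td_{n+1}\in\mathbb K$. By (4), (a2) and (a1),
$$
\begin{aligned}
t\langle g_{n-1},d_{n+1}\rangle&\le f(u_{n-1},z)-f(u_{n-1},u_n)\\
&\le f(u_n,z)+c_1\|d_n\|^2+c_2t^2\|d_{n+1}\|^2\\
&\le tf(u_n,u_{n+1})+c_1\|d_n\|^2+c_2t^2\|d_{n+1}\|^2 .
\end{aligned}
$$
So $D_n\le\frac{c_1}t\|d_n\|^2+tc_2\|d_{n+1}\|^2$. Summing with weights, we obtain
$$\sum_{n=1}^Nr^{-n}D_n\le\sum_{n=0}^Nr^{-n}b_0\|d_{n+1}\|^2-r^{-N}\frac{c_1}{tr}\|d_{N+1}\|^2.$$
Lemma 3.1 now yields $\frac{b_0}2r^{-N}\|y_N-p^*\|^2\le b_0\|y_0-p^*\|^2$.

If $c_1\le q^2c_2$, then $b(q^2)=L/q$. By (3), $(1-q^2)L/q=\gamma$, so $r=q^2$. $\square$

We turn to the lower bound. It uses a chain in which each call reveals one link, an idea that goes back to Nemirovski and Yudin [19]. A small threshold hides the later links from randomized methods, as in [20].

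**Theorem 3.2.** *Let $0<\gamma\le L$, $N\ge0$ and $0<\varepsilon<1$. There are a polytope $\mathbb K$ containing $y_0=0$ and a finite family of $L$-Lipschitz operators on $\mathbb K$ with the following properties. Each operator satisfies Assumption 2.1, with $p^*\ne0$. For every randomized $N$-call method, there is an operator in the family on which the output $\hat x$ satisfies*
$$\|\hat x-p^*\|\ge(1-\varepsilon)\,q^N\|y_0-p^*\|$$
*with probability at least $1-\varepsilon$.*

*Proof.* For $0<\rho<q$ we have $L(1-\rho^2)/\rho>\gamma$. Choose $\rho$ close to $q$, then $\delta\in(0,1)$ small and an integer $J>N$ large, so that

$$
\frac L\rho(1-\delta-\rho^2)\ge(1+\delta)\gamma,\qquad(1-\delta)^2(\rho^{2N}-\rho^{2J})\ge(1-\varepsilon)^2q^{2N}.\tag{7}
$$

Take an integer $M\ge(N+1)J/(\delta\varepsilon)$.

*The problems.* Write the coordinates of $y\in\mathbb R^{J\times M}$ as $\rho^kt_{k,i}$, with $1\le k\le J$ and $1\le i\le M$. Let $\mathbb K$ be the product of simplices
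$$\mathbb K=\Big\{y:\ t_{k,i}\ge0\text{ for all }k,i,\quad\sum_it_{k,i}\le1\text{ for all }k\Big\}.$$
Let $\psi(t)=\max\{t-\delta,0\}$. For each choice of indices $i_1,\dots,i_J\in\{1,\dots,M\}$ define
$$
F(y)_{k,i}=\begin{cases}-L\rho^{k-1}\psi(t_{k-1,i_{k-1}}),&i=i_k,\\ L\rho^k\psi(t_{k,i}),&i\ne i_k,\end{cases}
$$
where $t_{0,i_0}$ means $1$. Each nonconstant coordinate of $F$ is an $L$-Lipschitz function of one coordinate of $y$, and no coordinate of $y$ is used twice. Thus $F$ is $L$-Lipschitz, and (a1) and (a2) hold.

Let $p^*$ be the vertex of $\mathbb K$ with $t_{k,i_k}=1$ for all $k$. The vector $F(p^*)$ is negative in the coordinates $(k,i_k)$ and zero elsewhere. Hence $p^*$ is a solution.

To check (2), take $y\in\mathbb K$ and put $s_k=1-t_{k,i_k}\in[0,1]$, with $s_0=0$. Then
$$\langle F(y),y-p^*\rangle=\frac L\rho\sum_{k=1}^J\rho^{2k}\psi(1-s_{k-1})s_k+L\sum_{k=1}^J\rho^{2k}\sum_{i\ne i_k}t_{k,i}\psi(t_{k,i}).$$
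Since $\psi(1-s_{k-1})s_k\ge(1-\delta)s_k-s_{k-1}$, the first term is at least
$$\frac L\rho(1-\delta-\rho^2)\sum_k\rho^{2k}s_k\ge(1+\delta)\gamma\sum_k\rho^{2k}s_k.$$
The second term is nonnegative, so we may replace $L$ by $\gamma$ in it. We then use $t\psi(t)\ge t^2-\delta t$ and $\sum_{i\ne i_k}t_{k,i}\le s_k$. Adding the two estimates gives
$$\langle F(y),y-p^*\rangle\ge\gamma\sum_k\rho^{2k}\Big(s_k+\sum_{i\ne i_k}t_{k,i}^2\Big)\ge\gamma\|y-p^*\|^2,$$
because $s_k\ge s_k^2$. So (a3) holds.

*What the calls reveal.* Let $F^{(n)}$ agree with $F$ in the blocks $k\le n$. In the blocks $k>n$, let $F^{(n)}(y)_{k,i}=L\rho^k\psi(t_{k,i})$ for all $i$. Then $F^{(n)}$ depends only on $i_1,\dots,i_n$. Moreover $F(y)=F^{(n)}(y)$ whenever

$$
t_{k,i_k}\le\delta\quad\text{for all }k\ge n,\tag{8}
$$

since both operators then vanish in the coordinates $(k,i_k)$ with $k>n$.

Draw $i_1,\dots,i_J$ independently and uniformly, and fix a deterministic method. Simulate it by answering its $n$-th call with $F^{(n)}$. Let $x^1,\dots,x^N$ be the points it calls, and let $x^{N+1}$ be the projection of its output onto $\mathbb K$. Then $x^n$ depends only on $i_1,\dots,i_{n-1}$.

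In each block of $x^n$, at most $1/\delta$ of the numbers $t_{k,i}$ exceed $\delta$. So with probability at least $1-(N+1)J/(\delta M)\ge1-\varepsilon$, every $x^n$ with $1\le n\le N+1$ satisfies (8). On this event the simulation coincides with the true run, by induction on $n$, and
$$\|\hat x-p^*\|^2\ge\|x^{N+1}-p^*\|^2\ge(1-\delta)^2\sum_{k=N+1}^J\rho^{2k}\ge(1-\delta)^2(\rho^{2N}-\rho^{2J})\|p^*\|^2.$$
By (7), this is the required estimate.

For a randomized method, average over its random choice as well. The estimate still holds with probability at least $1-\varepsilon$, so it does so for at least one fixed choice of $i_1,\dots,i_J$. $\square$

**Note:** Let $\gamma\le L$. If $c_1\le q^2c_2$, Theorems 3.1 and 3.2 show that $q$ is the optimal factor per call under Assumption 2.1. If only $c_1\le c_2$, the choice $t=\sqrt{c_1/c_2}$ gives $b(r)\le\frac L2(1+1/r)$. Hence $\ln(1/r)\ge\operatorname{arsinh}(\gamma/L)$, while $\ln(1/q^2)=2\operatorname{arsinh}(\gamma/(2L))$. These two bounds on the exponent differ by $O((\gamma/L)^3)$. For $c_1>c_2$ we do not claim that either theorem is sharp.

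## 4. Application to variational inequality problems

In this section $f(x,y)=\langle F(x),y-x\rangle$, and we use the conditions

(F1) there is a solution $p^*$ with $\langle F(y),y-p^*\rangle\ge\gamma\|y-p^*\|^2$ for all $y\in\mathbb K$;

(F2) $F:\mathbb K\to\mathbb E$ is $L$-Lipschitz continuous.

The next method is (1) with a constant step and no inertia. The relaxation averages $z_n$ with $y_n$ in place of $w_n$.

**Theorem 4.1.** *Assume* (F1) *and* (F2). *Let $\lambda=1/(2qL)$ and $x_1=y_0\in\mathbb K$. For $n\ge1$ compute*
$$y_n=P_{\mathbb K}(x_n-\lambda F(y_{n-1})),\qquad z_n=P_{E_n}(x_n-\lambda F(y_n)),\qquad x_{n+1}=(1-q^2)y_n+q^2z_n,$$
*where $E_n=\{z\in\mathbb E:\langle x_n-\lambda F(y_{n-1})-y_n,z-y_n\rangle\le0\}$. Then $x_N$ needs at most $N$ calls, and*
$$\|x_N-p^*\|\le q^{N-1}\|y_0-p^*\|,\quad\forall\,N\ge1.$$

*Proof.* The vector $v_n=x_n-\lambda F(y_{n-1})-y_n$ is an outward normal to $\mathbb K$ at $y_n$. Projection onto $E_n$ subtracts a nonnegative multiple of $v_n$, so $x_n-z_n=\lambda F(y_n)+t_nv_n$ with $t_n\ge0$. By (F1) and (3),
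$$2\langle x_n-z_n,y_n-p^*\rangle\ge2\lambda\gamma\|y_n-p^*\|^2=(q^{-2}-1)\|y_n-p^*\|^2.$$
Expanding the inner product, we get
$$\|z_n-p^*\|^2+(q^{-2}-1)\|y_n-p^*\|^2\le\|x_n-p^*\|^2-\|x_n-y_n\|^2+\|z_n-y_n\|^2.$$
By Lemma 2.2, the left side equals $q^{-2}\|x_{n+1}-p^*\|^2+(1-q^2)\|z_n-y_n\|^2$.

Put $W_n=\|x_n-p^*\|^2+\|x_n-y_{n-1}\|^2$. Since $x_{n+1}-y_n=q^2(z_n-y_n)$, it follows that

$$
q^{-2}W_{n+1}\le\|x_n-p^*\|^2-\|x_n-y_n\|^2+2q^2\|z_n-y_n\|^2.\tag{9}
$$

We also have $y_n=P_{E_n}(x_n-\lambda F(y_{n-1}))$. Hence $\|z_n-y_n\|\le\lambda L\|y_n-y_{n-1}\|$, and
$$2q^2\|z_n-y_n\|^2\le\tfrac12\|y_n-y_{n-1}\|^2\le\|x_n-y_n\|^2+\|x_n-y_{n-1}\|^2.$$
With (9) this gives $W_{n+1}\le q^2W_n$. Finally $W_1=\|y_0-p^*\|^2$, and $x_N$ uses only $F(y_0),\dots,F(y_{N-1})$. $\square$

Theorems 3.2 and 4.1 together determine the complexity to within one call.

**Corollary 4.1.** *Let $0<\gamma\le L$ and $0<\eta<1$. Consider all problems satisfying* (F1) *and* (F2), *in all dimensions. The least number of calls with which a method can guarantee $\|\hat x-p^*\|\le\eta\|y_0-p^*\|$ is either $\lceil\ln\eta/\ln q\rceil$ or $\lceil\ln\eta/\ln q\rceil+1$.*

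We now show that pseudomonotonicity on all of $\mathbb K$ makes the problem strictly easier. Call $(u_n)_{n\in\mathbb Z}\subset\mathbb K$ a *path* if only finitely many increments $d_n=u_n-u_{n-1}$ are nonzero. Put $e_n=(F(u_n)-F(u_{n-1}))/L$. We look for numbers $a_0,\dots,a_m$ such that every path satisfies

$$
-\sum_n\langle e_n,d_{n+1}\rangle\le\sum_n\sum_{j=0}^ma_j\langle d_{n+1},d_{n+1-j}\rangle.\tag{10}
$$

This is an integral quadratic constraint in the sense of [21]. Condition (F2) alone gives (10) with $m=0$ and $a_0=1$. The aim is to make $a_0$ smaller than $1$, whatever the other coefficients are.

**Lemma 4.1.** *If $F$ is monotone and satisfies* (F2), *then* (10) *holds with*
$$(a_0,\dots,a_4)=\frac{(285,-88,-36,-22,4)}{19\sqrt{285}}.$$
*In particular, $a_0=\sqrt{15/19}$.*

*Proof.* Monotonicity for the pairs $u_{n-1},u_{n+2}$ gives
$$0\le\sum_n\langle e_n+e_{n+1}+e_{n+2},d_n+d_{n+1}+d_{n+2}\rangle=\sum_n\langle e_n,d_{n-2}+2d_{n-1}+3d_n+2d_{n+1}+d_{n+2}\rangle.$$
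Add $2/19$ times this sum to the left side of (10). Put
$$v_n=\tfrac1{19}(2d_{n-2}+4d_{n-1}+6d_n-15d_{n+1}+2d_{n+2}),\qquad\kappa=\sqrt{15/19}.$$
Since $\|e_n\|\le\|d_n\|$, we obtain
$$-\sum_n\langle e_n,d_{n+1}\rangle\le\sum_n\langle e_n,v_n\rangle\le\sum_n\Big(\frac\kappa2\|d_n\|^2+\frac1{2\kappa}\|v_n\|^2\Big).$$
Expanding $\|v_n\|^2$ and shifting indices gives the stated coefficients. $\square$

Pseudomonotonicity gives no such inequality for a prescribed pair of points. We use instead a pair of points inside a triangle spanned by the path. Step 1 below combines two classical facts: Zarantonello's estimate that an almost isometric nonexpansive map is almost affine [22], and the monotonicity of a pseudomonotone map in directions orthogonal to its value [23].

**Lemma 4.2.** *There are absolute constants $m\ge4$ and $a_0,\dots,a_m$, with $0<a_0<1$ and $a_1\le a_0$, such that* (10) *holds for every pseudomonotone $F$ satisfying* (F2).

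*Proof.* We may take $L=1$.

*Step 1: a condition on triangles.* For a path, put
$$\Theta=\sum_{(i,j)\in\{(1,2),(3,4),(1,4)\}}\big(\|d_i+\dots+d_j\|^2-\|e_i+\dots+e_j\|^2\big).$$
Each of the three terms is nonnegative. Let $v=\sum\pi_iu_i$ be a convex combination of $u_0,u_2,u_4$. Applying Lemma 2.2 twice and using (F2), we get

$$
\Big\|F(v)-\sum_i\pi_iF(u_i)\Big\|^2\le\sum_{i<j}\pi_i\pi_j\big(\|u_i-u_j\|^2-\|F(u_i)-F(u_j)\|^2\big)\le\Theta.\tag{11}
$$

For $\alpha_1^2+\alpha_2^2=1$ put
$$\xi=\alpha_1(d_1+d_2)+\alpha_2(d_3+d_4),\qquad\zeta=\alpha_1(e_1+e_2)+\alpha_2(e_3+e_4).$$
Let $\bar u=(u_0+u_2+u_4)/3$, and choose $(\alpha_1,\alpha_2)$ so that $\langle F(\bar u),\xi\rangle=0$. The point $\bar u+\xi/6$ is a convex combination of $u_0,u_2,u_4$. By pseudomonotonicity,
$$\langle F(\bar u+\xi/6)-F(\bar u),\xi\rangle\ge0.$$
By (11), the difference $F(\bar u+\xi/6)-F(\bar u)$ is within $2\sqrt\Theta$ of $\zeta/6$. Hence

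$$
\langle\zeta,\xi\rangle\ge-12\sqrt\Theta\,\|\xi\|\quad\text{for some }(\alpha_1,\alpha_2)\text{ on the unit circle}.\tag{12}
$$

*Step 2: a cosine polynomial.* Let
$$\phi(t)=2(1+\cos t)\big(\cos t-|\cos t\cos2t|\big).$$
The functions $\cos t$ and $\cos t\,|\cos t\cos2t|$ are odd about $\pi/2$. So the mean of $\phi$ on $[0,\pi]$ equals the mean of $(|\cos t|-|\cos2t|)^2$, which is positive. By the Weierstrass theorem there is a cosine polynomial
$$\ell(t)=\sum_{j=0}^m\ell_j\cos jt,\qquad m\ge4,$$
with $\ell<\phi$ on $[0,\pi]$ and $\ell_0>0$.

*Step 3: the case of equality.* Let $\mathcal C$ be the set of tuples $(d_1,\dots,d_{m+1},e_1,\dots,e_m)$ of vectors in $\mathbb R^{2m+1}$ that satisfy (12) and
$$\sum_{j=1}^{m+1}\|d_j\|^2=1,\qquad\|e_i+\dots+e_j\|\le\|d_i+\dots+d_j\|\quad(1\le i\le j\le m).$$
This set is compact. On it define
$$\Lambda=\sum_{j=0}^m\ell_j\langle d_{m+1},d_{m+1-j}\rangle,\qquad R=\sum_{j=1}^m\|e_j+d_{j+1}\|^2,$$
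$$T=\sum_{1\le i\le j\le m}\big(\|d_i+\dots+d_j\|^2-\|d_{i+1}+\dots+d_{j+1}\|^2\big).$$
If $R=0$, then $e_j=-d_{j+1}$ for all $j$, so every term of $T$ is nonnegative. We claim that $\Lambda<0$ when $R=T=0$.

In that case all terms of $T$ vanish. Hence $\Theta=0$ and, by polarization, $\langle d_i,d_j\rangle=\langle d_{i+1},d_{j+1}\rangle$ for $1\le i,j\le m$. So the Gram matrix of $d_1,\dots,d_{m+1}$ is Toeplitz. Let $\omega\ne0$ be a measure given by Lemma 2.3. Then (12) yields
$$
\begin{aligned}
0\ge-\langle\zeta,\xi\rangle&=\int\cos t\,\big|(1+e^{it})(\alpha_1+\alpha_2e^{2it})\big|^2\,d\omega\\
&=\int2(1+\cos t)\cos t\,(1+2\alpha_1\alpha_2\cos2t)\,d\omega\\
&\ge\int\phi\,d\omega>\int\ell\,d\omega=\Lambda,
\end{aligned}
$$
where we used $|2\alpha_1\alpha_2|\le1$. This proves the claim.

*Step 4: summation.* Suppose that $g$ and $h\ge0$ are continuous on a compact set, and that $g<0$ wherever $h=0$. Then $g<Mh$ for all large $M$, because the open sets $\{g<Mh\}$ increase with $M$ and cover the set.

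Apply this first on $\mathcal C\cap\{R=0\}$ with $g=\Lambda$ and $h=T$, which gives a constant $M_1$. Then apply it on $\mathcal C$ with $g=\Lambda-M_1T$ and $h=R$. For all large $M_2$ we obtain

$$
\Lambda-M_1T\le M_2R\quad\text{on }\mathcal C.\tag{13}
$$

Any $2m+1$ vectors of $\mathbb E$ embed linearly and isometrically in $\mathbb R^{2m+1}$. By Step 1 and homogeneity, (13) therefore holds for every path and for each of its shifts. It is trivial if $d_1=\dots=d_{m+1}=0$.

Sum (13) over all shifts. The terms of $T$ cancel, and $\|e_n\|\le\|d_n\|$ gives
$$\sum_n\sum_{j=0}^m\ell_j\langle d_{n+1},d_{n+1-j}\rangle\le mM_2\sum_n\|e_n+d_{n+1}\|^2\le2mM_2\sum_n\big(\|d_{n+1}\|^2+\langle e_n,d_{n+1}\rangle\big).$$
This is (10) with $a_0=1-\ell_0/(2mM_2)<1$ and $a_j=-\ell_j/(2mM_2)$ for $j\ge1$. For large $M_2$ we also have $a_0>0$ and $a_1\le a_0$. $\square$

**Theorem 4.2.** *Let $F$ satisfy* (F1) *and* (F2). *Assume either that $F$ is monotone and $a_0,\dots,a_m$ are given by Lemma 4.1, or that $F$ is pseudomonotone and they are given by Lemma 4.2. Let $1<\sigma<1/a_0$. There are $\tau_0,C>0$, depending only on $\sigma$ and the $a_j$, with the following property. If $\gamma\le\tau_0L$, then Algorithm 1 with $b_0=L/\sigma$ and $b_j=La_j$ for $j\ge1$ satisfies*
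$$\|y_N-p^*\|^2\le C\Big(1-\frac{\sigma\gamma}L\Big)^N\|y_0-p^*\|^2,\quad\forall\,N\ge1.$$
*Moreover, $1-\sigma\gamma/L<1-\gamma/L<q^2$.*

*Proof.* Dividing $F$ and $\gamma$ by $L$ does not change the iterates, so take $L=1$. Let $\tau_0\le1/(2\sigma)$. Then $r=1-\sigma\gamma\ge\frac12$ and $2rb_0\ge b_0>a_0\ge a_1$, so Algorithm 1 is well defined.

Use the path (5), and put
$$\theta=b_0-a_0>0,\qquad S=\sum_{n=0}^Nr^{-n}\|d_{n+1}\|^2,$$
$$X_n=\langle e_n,d_{n+1}\rangle+\sum_{j=0}^ma_j\langle d_{n+1},d_{n+1-j}\rangle.$$
Note that $X_n=0$ unless $0\le n\le N$, and that $e_0=0$. For $1\le n\le N$, inequality (4) gives $\langle g_{n-1},d_{n+1}\rangle\le\langle F(u_{n-1}),d_{n+1}\rangle$. Hence $D_n\le-\langle e_n,d_{n+1}\rangle$, and Lemma 3.1 implies

$$
\theta S+\sum_nr^{-n}X_n\le b_0\|y_0-p^*\|^2.\tag{14}
$$

For $k\in\mathbb Z$, apply (10) to the path $n\mapsto u_{\max\{n,k\}}$. This replaces $d_n$ and $e_n$ by zero for $n\le k$. It replaces $X_n$ by zero for $n<k$ and leaves $X_n$ unchanged for $n\ge k+m$. The remaining terms involve only $d_i$ and $e_i$ with $|i-k|\le m$. Therefore
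$$\sum_{n\ge k}X_n\ge-C_1\sum_{|i-k|\le m}\|d_i\|^2,$$
where $C_1$ depends only on the $a_j$.

Multiply by $(1-r)r^{-k}$ and sum over $k\in\mathbb Z$. Since $\sum_{k\le n}(1-r)r^{-k}=r^{-n}$ and $r\ge\frac12$, we get
$$\sum_nr^{-n}X_n\ge-C_2(1-r)S,\qquad C_2=(2m+1)2^{m+1}C_1.$$
Decrease $\tau_0$ so that $C_2\sigma\tau_0\le\theta/2$. Then (14) gives
$$\frac\theta2\,r^{-N}\|y_N-p^*\|^2\le\frac\theta2\,S\le b_0\|y_0-p^*\|^2.$$
The last assertion follows from $q^2=1-q\gamma/L$. $\square$

## 5. Numerical illustration

For scheme (1), the construction of Theorem 3.2 reduces to one affine problem that works for all parameters and all iterations.

**Example 5.1.** Let $\mathbb E=\ell^2$, with coordinates $y^{(1)},y^{(2)},\dots$, and put
$$\mathbb K=\{y:0\le y^{(k)}\le q^k\text{ for all }k\},\qquad F(y)=-L\,(1,y^{(1)},y^{(2)},\dots).$$
The operator is $L$-Lipschitz, and $p^*=(q,q^2,\dots)$ is a solution. With $s_0=0$ and $s_k=1-q^{-k}y^{(k)}$, every $y\in\mathbb K$ satisfies
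$$\langle F(y),y-p^*\rangle=\frac Lq\sum_{k\ge1}q^{2k}(1-s_{k-1})s_k\ge\frac Lq(1-q^2)\sum_{k\ge1}q^{2k}s_k\ge\gamma\|y-p^*\|^2.$$

Start the algorithm of [5] at $x_{-1}=x_0=y_0=0$. Let $H_n$ be the span of the first $n$ coordinate vectors. Then $F(H_n)\subset H_{n+1}$ and $P_{\mathbb K}(H_n)\subset H_n$. Projection onto $E_n$ adds only a multiple of its normal. By induction, $x_n,w_n,y_n\in H_n$ and $z_n\in H_{n+1}$. Consequently
$$\min\{\|x_n-p^*\|,\|y_n-p^*\|\}\ge\operatorname{dist}(p^*,H_n)=q^n\|p^*\|$$
for all $n$ and all choices of $\vartheta_n$, $\beta_n$ and $\lambda_n>0$.

Table 1 lists guaranteed factors per call under (2). The entries are values of the formulas above, not results of experiments.

**Table 1:** Linear convergence factors per call.

| $\gamma/L$ | Operators, bound of [6] | Bifunctions with $c_1=c_2=L/2$, Theorem 3.1 | Operators, optimal factor $q$ |
|---|---|---|---|
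| 1 | 0.70711 | 0.64359 | 0.61803 |
| 0.5 | 0.81650 | 0.78615 | 0.78078 |
| 0.1 | 0.95346 | 0.95131 | 0.95125 |

**Discussion:**

(i) The bound of [6] is optimal to first order in $\gamma/L$, but its factor always exceeds $q$, since $q^{-2}=1+\gamma/(qL)$.

(ii) The hard problems satisfy (2), but we do not claim that they are pseudomonotone. By Theorem 4.2, no pseudomonotone examples can give the lower bound $q^N$ for all $N$ when $\gamma/L$ is small.

(iii) For monotone operators, $\sigma=9/8$ is admissible in Theorem 4.2, with four inertial terms. For pseudomonotone operators, $\sigma>1$ comes from a compactness argument and we give no numerical value. In both cases the inertial coefficients need not all be positive.

## 6. Conclusion

For $L$-Lipschitz variational inequalities satisfying (2) with $\gamma\le L$, the optimal linear factor in unrestricted dimension is $q$. A Popov subgradient extragradient method without inertia is optimal to within one evaluation, so no inertial technique can save more than one evaluation in the worst case on this class. The same factor is optimal for equilibrium problems with $c_1\le q^2c_2$. When $\gamma/L$ is small, an inertial method does beat this factor on pseudomonotone variational inequalities satisfying (2), and the proof uses pseudomonotonicity away from the solution. The exact factors for the monotone and pseudomonotone classes, and for bifunctions with $c_1>q^2c_2$, are not determined here.
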